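\documentclass[12pt,a4paper]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\Sd}{S_d^+}
\newcommand{\prd}{\mathscr{P}^2(\mathbb{R}^d)}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{A short proof of existence and compactness for Fokker-Planck-Kolmogorov inclusions of the mean field type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
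We consider Fokker-Planck-Kolmogorov equations whose drift and diffusion matrix are constrained by an upper semicontinuous multivalued mapping of time, position and the current measure. The values of this mapping are nonempty, closed and convex, with at most linear growth of the drift and at most quadratic growth of the diffusion matrix. Averboukh proved that such an inclusion is solvable for every initial distribution with finite second moment, and that compact sets of initial distributions produce compact sets of solutions. He also obtained optimal controls for lower semicontinuous costs that are convex in the coefficients and grow at most quadratically. We give a short proof of these three theorems. It uses an explicit Lyapunov function, a random walk with finitely many states, and one application of the Hahn--Banach theorem.

\medskip
\noindent\textbf{MSC Classification (2020):} 35Q84, 34G25, 49J21.
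\end{abstract}

\section{Introduction}

This note deals with the problem of finding a flow of probabilities $(m_t)_{t\in[0,T]}$ on $\rd$, together with a drift $b$ and a diffusion matrix $A$, such that
\begin{equation}\label{eq:inclusion}
\begin{gathered}
\partial_t m_t+\operatorname{div}(b\,m_t)-\frac12\sum_{i,j=1}^d\partial_{x_i}\partial_{x_j}(A_{ij}m_t)=0,\\
(b(t,x),A(t,x))\in F(t,x,m_t),
\end{gathered}
\end{equation}
where $F$ is a given multivalued mapping. Averboukh~\cite{Averboukh} calls~\eqref{eq:inclusion} a Fokker-Planck-Kolmogorov (FPK) inclusion of the mean field type. It covers Filippov regularizations of nonlinear FPK equations with discontinuous coefficients. It also covers controlled McKean--Vlasov equations in which the admissible controls depend on the state and on its law. The diffusion may be degenerate.

Suppose that $F$ is upper semicontinuous, has nonempty closed convex values and obeys the growth bounds of Hypothesis~\ref{hyp} below. Three theorems are proved in~\cite{Averboukh} for this setting: existence of solutions, compactness of the solution set, and existence of optimal controls under semicontinuity, convexity and growth assumptions on the cost. Our contribution is a simpler proof of all three. We keep the classical plan of time stepping, compactness and passage to the limit, and change each step.
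\begin{itemize}
\item \emph{Approximation.} We use the laws of a random walk with finitely many states. Only finitely many elements of $F$ are chosen, and consistency is Taylor's formula. This replaces the measurable selection theorem, the vanishing viscosity and the existence theorem for parabolic equations with Borel coefficients used in~\cite{Averboukh}.
\item \emph{Compactness.} We test the equation with $(1+|x|^2)^2/(R+1+|x|^2)$ and with compactly supported functions. This replaces the construction of a gauge function for each compact set of initial data, and the use of the superposition principle~\cite{Trevisan} and of stochastic differential equations.
\item \emph{Passage to the limit.} We take the limit only in scalar inequalities involving the support function of $F$, and recover the coefficients afterwards by the Hahn--Banach theorem. This one lemma replaces the three limit arguments with relaxed controls in~\cite{Averboukh}.
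\end{itemize}
The proof uses no existence theorem for differential equations or inclusions, and no stochastic calculus. It does not give the auxiliary H\"older estimate of \cite[Lemma~5.4]{Averboukh}, which is not part of the three theorems.

We turn to earlier work. The finite-dimensional theory of differential inclusions is presented in~\cite{AubinCellina,CastaingValadier}. Stochastic equations with discontinuous coefficients and degenerate noise were treated by Conway~\cite{Conway} and Krylov~\cite{Krylov}; for stochastic inclusions see~\cite{Kisielewicz}. Compactness of sets of laws on the path space is the usual route to optimal controls for diffusions~\cite{HaussmannLepeltier,LiuNeufeld}. Lacker~\cite{Lacker} follows it for McKean--Vlasov dynamics with continuous coefficients and a fixed control set. First order inclusions in the Wasserstein space with regular velocity fields are studied in~\cite{BonnetFrankowska}. In the generality considered here, the only previous proof known to us is that of~\cite{Averboukh}.

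The devices combined below are classical. Support functions are a standard tool in closure theorems for inclusions~\cite{CastaingValadier}, and the Hahn--Banach argument in $L^1$ is that of Strassen \cite[Theorem~1]{Strassen}. Approximation of diffusions by Markov chains was developed by Kushner~\cite{Kushner}. Carlini and Silva~\cite{CarliniSilva} used a scheme close to ours, on a spatial grid, to prove existence for nonlinear FPK equations with continuous coefficients. Lyapunov estimates for FPK equations can be found in \cite[Chapter~7]{BKRS}. Treating the running cost as an additional coordinate goes back to Filippov and Cesari; see~\cite{Cesari}.

Sections~\ref{sect:prel} and~\ref{sect:main} contain the notation and the statements. The moment estimate is derived in Section~\ref{sect:bounds} and the closure lemma in Section~\ref{sect:closure}. Compactness, existence and the control problem occupy Sections~\ref{sect:compact}, \ref{sect:construct} and~\ref{sect:control}.

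\section{Preliminaries}\label{sect:prel}

\begin{itemize}
\item We fix $T>0$. We put $w(x)\triangleq 1+|x|^2$ and $\pair{\phi}{m}\triangleq\int_{\rd}\phi\,dm$. For a function $v$ of $(t,x)$, we write $v_t\triangleq v(t,\cdot)$. The constant $C$ may change from line to line.

\item $\Sd$ is the cone of symmetric nonnegative $d\times d$ matrices and $\|\cdot\|_F$ is the Frobenius norm. A pair $v=(\beta,\Sigma)$ is regarded as a vector of the Euclidean space $\rd\times\R^{d\times d}$. We put $D\phi\triangleq(\nabla\phi,\frac12\nabla^2\phi)$, so that
\[
D\phi\cdot v=\nabla\phi\cdot\beta+\tfrac12\operatorname{tr}(\nabla^2\phi\,\Sigma).
\]

\item $\prd$ is the set of Borel probabilities $m$ on $\rd$ for which $\mathcal{M}_2(m)\triangleq(\int|x|^2dm)^{1/2}$ is finite. It carries the Wasserstein metric $W_2$. We use three textbook facts; see \cite[Proposition~7.1.5]{AGS} and \cite[Theorems~6.9 and~6.18]{Villani}. The map $m\mapsto\pair{\phi}{m}$ is continuous whenever $\phi$ is continuous and $|\phi|\le Cw$. Finitely supported measures are dense. A set $\K\subset\prd$ is relatively compact if and only if
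\begin{equation}\label{eq:UI}
\lim_{R\to\infty}\ \sup_{m\in\K}\int_{\{w\ge R\}}w\,dm=0.
\end{equation}

\item By the portmanteau theorem we mean the following statement. If probabilities $\lambda^n$ on a metric space converge narrowly to $\lambda$, and $g\ge0$ is lower semicontinuous, then $\int g\,d\lambda\le\liminf_n\int g\,d\lambda^n$.

\item A \emph{flow of probabilities} is a narrowly continuous map $[0,T]\ni t\mapsto m_t\in\prd$. We do not assume that its second moments are bounded in time.
\end{itemize}

\section{Main results}\label{sect:main}

Let $F:[0,T]\times\rd\times\prd\rightrightarrows\rd\times\Sd$ be given.

\begin{definition}\label{def:solution}
A flow of probabilities $(m_t)$ solves~\eqref{eq:inclusion} if there is a Borel map $v=(b,A):[0,T]\times\rd\to\rd\times\Sd$ such that
\begin{equation}\label{eq:constraint}
v(t,x)\in F(t,x,m_t)\quad\text{for $m_t$-a.e.\ $x$ and a.e.\ $t$},
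\end{equation}
and, for all $\varphi\in C_c^{1,2}((0,T)\times\rd)$,
\begin{equation}\label{eq:weak}
\int_0^T\pair{\partial_t\varphi_t+D\varphi_t\cdot v_t}{m_t}\,dt=0.
\end{equation}
\end{definition}

We write $\mathcal{E}_F(\nu)$ for the set of such pairs $((m_t),v)$ with $m_0=\nu$, and $\mathcal{S}_F(\nu)$ for the set of the corresponding flows. For $\K\subset\prd$, we put $\mathcal{S}_F(\K)\triangleq\bigcup_{\nu\in\K}\mathcal{S}_F(\nu)$. The following hypothesis is in force throughout.

\begin{hypothesis}\label{hyp}
The mapping $F$ is upper semicontinuous, and its values are nonempty, closed and convex. For some constants $C_b,C_A$ and all $(\beta,\Sigma)\in F(t,x,m)$,
\begin{equation}\label{eq:growth}
|\beta|\le C_b\big(1+|x|+\mathcal{M}_2(m)\big),\qquad
\|\Sigma\|_F\le C_A\big(1+|x|^2+\mathcal{M}_2^2(m)\big).
\end{equation}
\end{hypothesis}

In particular, the graph of $F$ is closed. The next three statements are Theorems~3.3--3.5 of~\cite{Averboukh}.

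\begin{theorem}\label{th:existence}
If $\nu\in\prd$, then $\varnothing\ne\mathcal{S}_F(\nu)\subset C([0,T];\prd)$.
\end{theorem}

\begin{theorem}\label{th:compact}
For each compact $\K\subset\prd$, the set $\mathcal{S}_F(\K)$ is a compact subset of $C([0,T];\prd)$.
\end{theorem}

Given $G:\prd\to(-\infty,+\infty]$ and $f:[0,T]\times\rd\times\prd\times(\rd\times\Sd)\to\R$, put
\[
J[(m_t),v]\triangleq G(m_T)+\int_0^T\!\!\int_{\rd}f(t,x,m_t,v(t,x))\,m_t(dx)\,dt,
\qquad
\operatorname{Val}(\nu)\triangleq\inf_{\mathcal{E}_F(\nu)}J.
\]

\begin{theorem}\label{th:control}
Let $G$ and $f$ be lower semicontinuous, let $f$ be convex in $(\beta,\Sigma)$, and let
\[
|f(t,x,m,\beta,\Sigma)|\le C_f(m)\big(1+|x|^2+|\beta|^2+\|\Sigma\|_F\big)
\]
with $C_f$ bounded on compact subsets of $\prd$. Then the infimum defining $\operatorname{Val}(\nu)$ is attained for every $\nu\in\prd$, and $\operatorname{Val}$ is lower semicontinuous.
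\end{theorem}

\begin{remark}
We have made explicit two conventions that are used tacitly in~\cite{Averboukh}; see the proof of Lemma~5.4 and formula~(15) there. The first is the narrow continuity of flows. Without it, \eqref{eq:weak} would not relate the flow to $m_0$.

The second is that the values of $F$ are closed. Without it, Theorem~\ref{th:existence} is false. Take $d=1$, $F=\{(|x|,0)\}$ for $x\ne0$, $F=(0,1]\times\{0\}$ for $x=0$, and $\nu=\delta_0$. Section~\ref{sect:bounds} uses only~\eqref{eq:growth}, so a solution could be tested with $x^2$ and with $x$. The first test gives $m_t\equiv\delta_0$. The second then gives $b(t,0)=0$ for a.e.\ $t$, contrary to~\eqref{eq:constraint}.
\end{remark}

\section{A priori bounds}\label{sect:bounds}

We first recall the usual integral form of the equation.

\begin{lemma}\label{lm:integral}
Let a flow $(m_t)$ and a Borel map $v$ satisfy~\eqref{eq:constraint}, and let $\pair{w}{m_t}$ be bounded on $[s,r]$. Then~\eqref{eq:weak} holds for all $\varphi\in C_c^{1,2}((s,r)\times\rd)$ if and only if
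\begin{equation}\label{eq:integral}
\pair{\phi}{m_t}=\pair{\phi}{m_s}+\int_s^t\pair{D\phi\cdot v_\tau}{m_\tau}\,d\tau,\qquad t\in[s,r],
\end{equation}
for all $\phi\in C_c^\infty(\rd)$. In this case,~\eqref{eq:integral} holds for all smooth $\phi$ with bounded Hessian.
\end{lemma}

\begin{proof}
On $[s,r]$ we have $|b|\le C\sqrt w$ and $\|A\|_F\le Cw$ almost everywhere. Since $\pair{\phi}{m_t}$ is continuous in $t$, identity~\eqref{eq:integral} is equivalent to~\eqref{eq:weak} for all products $\eta(t)\phi(x)$ with $\eta\in C_c^\infty((s,r))$. Such products span a dense subspace of $C_c^{1,2}((s,r)\times\rd)$.

For the last claim, apply~\eqref{eq:integral} to $\phi(x)\zeta(x/k)$, where $\zeta\in C_c^\infty(\rd)$ equals $1$ near the origin. These functions are $O(w)$, their gradients are $O(\sqrt w)$ and their Hessians are $O(1)$, uniformly in $k\ge1$. Dominated convergence allows us to let $k\to\infty$.
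\end{proof}

For $R\ge0$, put
\[
V_R\triangleq\frac{w^2}{R+w}.
\]
Thus $V_0=w$, while for large $R$ the function $V_R$ measures the tail of the second moment.

\begin{lemma}\label{lm:moment}
There is a constant $C_1$, depending only on $d$, $C_b$ and $C_A$, such that every solution of~\eqref{eq:inclusion} satisfies
\begin{equation}\label{eq:moment}
\pair{V_R}{m_t}\le e^{C_1T}\pair{V_R}{m_s}\qquad\text{for all }R\ge0,\ s,t\in[0,T].
\end{equation}
\end{lemma}

\begin{proof}
With $\rho\triangleq w/(R+w)\in(0,1]$, we have
\[
V_R=\rho w,\qquad \nabla V_R=2\rho(2-\rho)x,\qquad
\nabla^2V_R=2\rho(2-\rho)I_d+8\rho(1-\rho)^2\frac{xx^\top}{w}.
\]
So the Hessian is bounded, and~\eqref{eq:growth} gives $|DV_R\cdot v|\le C\rho\,(w+\pair{w}{m})$ for $v\in F(t,x,m)$. Since $\rho$ is a nondecreasing function of $w$, we have $(\rho(x)-\rho(y))(w(x)-w(y))\ge0$. Integration against $m\otimes m$ yields Chebyshev's inequality $\pair{\rho}{m}\pair{w}{m}\le\pair{V_R}{m}$. By Lemma~\ref{lm:integral},
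\[
\Big|\frac{d}{dt}\pair{V_R}{m_t}\Big|\le C_1\pair{V_R}{m_t}
\]
a.e.\ on each closed interval where $u(t)\triangleq\pair{w}{m_t}$ is bounded. Gronwall's inequality proves~\eqref{eq:moment} whenever $u$ is bounded between $s$ and $t$.

It remains to see that $u$ is bounded on $[0,T]$, since Definition~\ref{def:solution} does not require this. Let $Z$ be the closed set of times near which $u$ is unbounded, and suppose $Z\ne\varnothing$. For $t\in[0,T]$, let $z(t)$ be a point of $Z$ nearest to $t$. The case already proved, with $R=0$, gives $u\le e^{C_1T}u(t)$ strictly between $t$ and $z(t)$. As $u(z(t))$ is finite, the same case applies to the closed segment and gives
\[
u(t)\le e^{C_1T}u(z(t)).
\]
The function $u$ is finite and lower semicontinuous. By Baire's theorem, its restriction to $Z$ is bounded near some $z_0\in Z$. Since $|z(t)-z_0|\le2|t-z_0|$, the function $u$ itself is bounded near $z_0$. This contradicts $z_0\in Z$.
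\end{proof}

\begin{corollary}\label{cor:range}
For each compact $\K\subset\prd$, all flows in $\mathcal{S}_F(\K)$ take values in one compact set $\K'\subset\prd$. Every solution belongs to $C([0,T];\prd)$.
\end{corollary}

\begin{proof}
The continuous functions $\nu\mapsto\pair{V_R}{\nu}$ decrease to $0$ as $R\to\infty$. By Dini's theorem, they do so uniformly on $\K$. Since $w\le2V_R$ on $\{w\ge R\}$,
\[
\int_{\{w\ge R\}}w\,dm_t\le2e^{C_1T}\sup_{\nu\in\K}\pair{V_R}{\nu}
\]
for all $(m_t)\in\mathcal{S}_F(\K)$, and criterion~\eqref{eq:UI} applies. On the compact set $\K'$, the narrow topology coincides with that of $W_2$. This gives the second claim.
\end{proof}

\section{Passage to the limit in the constraints}\label{sect:closure}

The next lemma is stated for a general mapping $\Phi$, so that it can also be applied to the control problem.

\begin{lemma}\label{lm:closure}
Let $\K'\subset\prd$ be compact. Suppose that
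\begin{itemize}
\item $\Phi:[0,T]\times\rd\times\K'\rightrightarrows\R^k$ has closed graph and nonempty convex values, and $|y|\le Cw(x)$ for all $y\in\Phi(t,x,m)$;
\item $t\mapsto m^n_t$ and $t\mapsto m_t$ are Borel maps from $[0,T]$ to $\K'$, and $m_t^n\to m_t$ for every $t$;
\item $\theta^n:[0,T]\to[0,T]$ satisfy $\theta^n(t)\to t$ for every $t$;
\item $v^n$ are Borel, and $v^n(t,x)\in\Phi(\theta^n(t),x,m_t^n)$ for $m_t^n$-a.e.\ $x$ and a.e.\ $t$.
\end{itemize}
Put $\mu^n\triangleq m_t^n(dx)\,dt$ and $\mu\triangleq m_t(dx)\,dt$. Then there is a Borel map $v$ such that $v(t,x)\in\Phi(t,x,m_t)$ $\mu$-a.e.\ and
\begin{equation}\label{eq:closure}
\int p\cdot v\,d\mu=\lim_{n\to\infty}\int p\cdot v^n\,d\mu^n
\end{equation}
for every bounded Borel $p:[0,T]\times\rd\to\R^k$, continuous in $x$, for which the limit exists.
\end{lemma}

\begin{proof}
Consider the support function
\[
H(t,x,m,q)\triangleq\max\{q\cdot y:\ y\in\Phi(t,x,m)\}.
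\]
It is sublinear in $q$, and $|H|\le C|q|w(x)$. It is jointly upper semicontinuous, because maximizers along a convergent sequence of arguments are bounded and the graph of $\Phi$ is closed. Hence
\[
N(p)\triangleq\int H(t,x,m_t,p(t,x))\,d\mu
\]
is a sublinear functional on $L^1(w\mu;\R^k)$, and $|N(p)|\le C\|p\|_{L^1(w\mu)}$.

The functions $p$ described in the statement form a linear space. Let $\Lambda(p)$ denote the limit in~\eqref{eq:closure}. We claim that
\begin{equation}\label{eq:dominated}
\Lambda(p)\le N(p).
\end{equation}
Fix $t$. The probabilities $\delta_{\theta^n(t)}\otimes m_t^n\otimes\delta_{m_t^n}$ on $[0,T]\times\rd\times\K'$ converge narrowly to $\delta_t\otimes m_t\otimes\delta_{m_t}$. Apply the portmanteau theorem to the nonnegative lower semicontinuous function
\[
(s,x,m)\mapsto C\|p\|_\infty w(x)-H(s,x,m,p(t,x)).
\]
Since $\pair{w}{m_t^n}\to\pair{w}{m_t}$, we obtain, for a.e.\ $t$,
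\begin{align*}
\limsup_{n\to\infty}\pair{p_t\cdot v^n_t}{m_t^n}
&\le\limsup_{n\to\infty}\int H(\theta^n(t),x,m_t^n,p(t,x))\,m_t^n(dx)\\
&\le\int H(t,x,m_t,p(t,x))\,m_t(dx).
\end{align*}
The functions $t\mapsto\pair{p_t\cdot v_t^n}{m_t^n}$ are bounded in $L^\infty(0,T)$, so Fatou's lemma gives~\eqref{eq:dominated}.

Applying~\eqref{eq:dominated} to $\pm p$, we see that $\Lambda(p)$ depends only on the class of $p$ in $L^1(w\mu;\R^k)$. By the Hahn--Banach theorem, $\Lambda$ extends to a linear functional on this whole space that still satisfies~\eqref{eq:dominated}. The extension is bounded. By the duality of $L^1$ and $L^\infty$, it has the form $\Lambda(p)=\int p\cdot v\,d\mu$ with $v$ Borel and $v/w$ bounded. This proves~\eqref{eq:closure}.

Finally, take $p=q\mathbf{1}_B$ in~\eqref{eq:dominated}, where $q\in\mathbb{Q}^k$ and $B$ is an arbitrary Borel set. We find that, for $\mu$-a.e.\ $(t,x)$,
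\[
q\cdot v(t,x)\le H(t,x,m_t,q)
\]
for all $q\in\mathbb{Q}^k$, and hence for all $q\in\R^k$ by continuity. Since $\Phi(t,x,m_t)$ is convex and compact, it contains $v(t,x)$.
\end{proof}

\section{Compactness of exact and approximate solutions}\label{sect:compact}

\begin{proposition}\label{prop:limit}
Let $\K'\subset\prd$ be compact, let $t\mapsto m_t^n\in\K'$ and $v^n$ be Borel, and let $\theta^n:[0,T]\to[0,T]$ converge pointwise to the identity. Suppose that
\begin{itemize}
\item $v^n(t,x)\in F(\theta^n(t),x,m_t^n)$ for $m_t^n$-a.e.\ $x$ and a.e.\ $t$;
\item for each $\phi\in C_c^\infty(\rd)$, uniformly in $t\in[0,T]$ as $n\to\infty$,
\begin{equation}\label{eq:approx}
\pair{\phi}{m_t^n}=\pair{\phi}{m_0^n}+\int_0^t\pair{D\phi\cdot v_s^n}{m_s^n}\,ds+o(1).
\end{equation}
\end{itemize}
Then a subsequence of $(m_t^n)$ converges in $W_2$, uniformly in $t$, to a solution of~\eqref{eq:inclusion}.
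\end{proposition}

\begin{proof}
Choose a sequence $\phi_j\in C_c^\infty(\rd)$ that is dense in $C_0(\rd)$. The map $\iota(m)\triangleq(\pair{\phi_j}{m})_{j\ge1}$ is a continuous injection of the compact set $\K'$ into $\R^{\mathbb N}$, endowed with a product metric. So its image is compact and its inverse is uniformly continuous.

By~\eqref{eq:growth}, we have $|y|\le Cw(x)$ for $y\in F(t,x,m)$ and $m\in\K'$. Thus, for each $j$,~\eqref{eq:approx} shows that the functions $t\mapsto\pair{\phi_j}{m_t^n}$ differ by a uniform $o(1)$ from a bounded sequence of functions with a common Lipschitz constant. The Arzel\`a--Ascoli theorem and a diagonal argument give a subsequence along which $\iota(m_t^n)$ converges uniformly to a continuous curve in $\iota(\K')$. Applying $\iota^{-1}$, we get $\sup_tW_2(m_t^n,m_t)\to0$ for some $(m_t)\in C([0,T];\K')$.

Let $v$ be given by Lemma~\ref{lm:closure} with $\Phi=F$. It satisfies~\eqref{eq:constraint}, and after a change on a $\mu$-null set it takes values in $\rd\times\Sd$. For $p(s,x)=\mathbf{1}_{[0,t]}(s)D\phi(x)$, relation~\eqref{eq:approx} shows that the limit in~\eqref{eq:closure} exists and equals $\pair{\phi}{m_t}-\pair{\phi}{m_0}$. So~\eqref{eq:integral} holds on $[0,T]$, and $(m_t)$ is a solution by Lemma~\ref{lm:integral}.
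\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:compact}]
By Corollary~\ref{cor:range} and Lemma~\ref{lm:integral}, every sequence in $\mathcal{S}_F(\K)$ satisfies the assumptions of Proposition~\ref{prop:limit}, with $\theta^n(t)=t$ and no error term. Hence a subsequence converges uniformly to a solution. The initial value of this solution lies in $\K$, because $\K$ is closed.
\end{proof}

\section{Construction of a solution by a random walk}\label{sect:construct}

\begin{proof}[Proof of Theorem~\ref{th:existence}]
Continuity of solutions was shown in Corollary~\ref{cor:range}. It suffices to construct a solution when $\nu$ is finitely supported. Indeed, any $\nu\in\prd$ is a limit of finitely supported measures $\nu^n$. By Theorem~\ref{th:compact} for $\K=\{\nu,\nu^1,\nu^2,\dots\}$, solutions starting from $\nu^n$ then have a limit point in $\mathcal{S}_F(\nu)$.

So let $\nu$ be finitely supported. Fix $n$, put $h\triangleq T/n$, and let $\xi$ be uniformly distributed on $\{-1,1\}^d$. We define finitely supported probabilities $\nu_0=\nu,\nu_1,\dots,\nu_n$ recursively. At each of the finitely many atoms $x$ of $\nu_i$, choose
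\[
(b_i(x),A_i(x))\in F(ih,x,\nu_i),
\]
and put $(b_i,A_i)\triangleq0$ elsewhere. For $i<n$, define $\nu_{i+1}$ by
\[
\pair{\phi}{\nu_{i+1}}\triangleq\int\E\,\phi(x+\Delta_i(x))\,\nu_i(dx),\qquad
\Delta_i\triangleq hb_i+\sqrt h\,A_i^{1/2}\xi .
\]
Put $a_i(x)\triangleq1+|x|+\mathcal{M}_2(\nu_i)$. By~\eqref{eq:growth} and $h\le T$,
\begin{equation}\label{eq:step}
\E\Delta_i=hb_i,\quad
\E\Delta_i\Delta_i^\top=hA_i+h^2b_ib_i^\top,\quad
|b_i|\le Ca_i,\quad
|\Delta_i|\le C\sqrt h\,a_i .
\end{equation}
Here and below, the constants do not depend on $n$, $i$ or $x$.

\emph{Moments.} Taylor's formula and~\eqref{eq:step} give
\[
\E|x+\Delta_i|^4\le|x|^4+4h|x|^2\,x\cdot b_i+6\,\E\big[(|x|+|\Delta_i|)^2|\Delta_i|^2\big]\le|x|^4+Cha_i^4 .
\]
Let $Q_i\triangleq1+\int|x|^4d\nu_i$. Since $\mathcal{M}_2^4(\nu_i)\le Q_i$, we have $\pair{a_i^4}{\nu_i}\le CQ_i$. Therefore $Q_{i+1}\le(1+Ch)Q_i$, and $Q_i\le e^{CT}Q_0$. By~\eqref{eq:UI}, all $\nu_i$ lie in a compact set $\K'$ that does not depend on $n$.

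\emph{Consistency.} For $\phi\in C_c^\infty(\rd)$, Taylor's formula and~\eqref{eq:step} give
\[
\big|\E\,\phi(x+\Delta_i)-\phi(x)-h\,D\phi(x)\cdot(b_i,A_i)\big|
\le C_\phi\big(h^2|b_i|^2+\E|\Delta_i|^3\big)\le C_\phi' h^{3/2}a_i^3 .
\]
The integrals $\pair{a_i^3}{\nu_i}\le\pair{a_i^4}{\nu_i}$ are bounded, so
\begin{equation}\label{eq:consistency}
\pair{\phi}{\nu_{i+1}}-\pair{\phi}{\nu_i}=h\pair{D\phi\cdot(b_i,A_i)}{\nu_i}+O(h^{3/2}).
\end{equation}

For $t\in[0,T]$ and $i=\lfloor t/h\rfloor$, put $m_t^n\triangleq\nu_i$, $v_t^n\triangleq(b_i,A_i)$ and $\theta^n(t)\triangleq ih$. Summing~\eqref{eq:consistency} over the steps completed before time $t$, we obtain~\eqref{eq:approx}. These steps contribute an error $O(nh^{3/2})=O(\sqrt h)$, and the integral over the incomplete step is $O(h)$. Proposition~\ref{prop:limit} now provides a solution. It starts from $\nu$, since $m_0^n=\nu$ for all $n$.
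\end{proof}

\section{The control problem}\label{sect:control}

\begin{proof}[Proof of Theorem~\ref{th:control}]
Let $\nu^n\to\nu$ and $((m_t^n),v^n)\in\mathcal{E}_F(\nu^n)$. It is enough to find $((m_t),v)\in\mathcal{E}_F(\nu)$ with
\begin{equation}\label{eq:liminf}
J[(m_t),v]\le\liminf_{n\to\infty}J[(m_t^n),v^n].
\end{equation}
Indeed, $\mathcal{E}_F(\nu)$ is nonempty by Theorem~\ref{th:existence}. Applied to $\nu^n=\nu$ and a minimizing sequence,~\eqref{eq:liminf} gives a minimizer. Applied to minimizers for $\nu^n$, it gives $\operatorname{Val}(\nu)\le\liminf_n\operatorname{Val}(\nu^n)$.

By Corollary~\ref{cor:range}, all $m_t^n$ lie in a compact set $\K'$. The growth conditions give a constant $C_2$ such that $|f(t,x,m,y)|\le C_2w(x)$ for $m\in\K'$ and $y\in F(t,x,m)$. Put
\[
c^n(t,x)\triangleq f(t,x,m_t^n,v^n(t,x)),\qquad
\ell_n\triangleq\int_0^T\pair{c_t^n}{m_t^n}\,dt .
\]
The sequence $\ell_n$ is bounded. Pass to a subsequence that realizes the lower limit in~\eqref{eq:liminf}. By Theorem~\ref{th:compact}, we may also assume that $(m_t^n)$ converges uniformly to a continuous flow $(m_t)$ with $m_0=\nu$, and that $\ell_n\to\ell$.

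For $m\in\K'$, define
\[
\Phi(t,x,m)\triangleq\big\{(y,c):\ y\in F(t,x,m),\ f(t,x,m,y)\le c\le C_2w(x)\big\}.
\]
These sets are nonempty and bounded by $Cw(x)$. They are convex because $f$ is convex in $y$. The graph of $\Phi$ is closed because $f$ is lower semicontinuous and the graph of $F$ is closed. Lemma~\ref{lm:closure}, applied to $(v^n,c^n)$ with $\theta^n(t)=t$, yields a Borel pair $(v,c)$ that lies in $\Phi(t,x,m_t)$ for $\mu$-a.e.\ $(t,x)$.

As in the proof of Proposition~\ref{prop:limit}, the choice $p=(\mathbf{1}_{[0,t]}D\phi,0)$ in~\eqref{eq:closure} shows that $((m_t),v)\in\mathcal{E}_F(\nu)$. The choice $p=(0,1)$ gives $\int c\,d\mu=\ell$. Since $f(t,x,m_t,v)\le c$ $\mu$-a.e.\ and $G$ is lower semicontinuous,
\[
J[(m_t),v]\le G(m_T)+\ell\le\liminf_{n\to\infty}\big(G(m_T^n)+\ell_n\big).
\]
This is~\eqref{eq:liminf}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGS} L.~Ambrosio, N.~Gigli, G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. 2nd ed., Birkh\"auser, Basel, 2008.

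\bibitem{AubinCellina} J.-P.~Aubin, A.~Cellina. \emph{Differential Inclusions}. Springer, Berlin, 1984.

\bibitem{Averboukh} Yu.~Averboukh. Fokker-Planck-Kolmogorov inclusions of the mean field type. Preprint, arXiv:2607.21297, 2026.

\bibitem{BKRS} V.~I.~Bogachev, N.~V.~Krylov, M.~R\"ockner, S.~V.~Shaposhnikov. \emph{Fokker--Planck--Kolmogorov Equations}. American Mathematical Society, Providence, 2015.

\bibitem{BonnetFrankowska} B.~Bonnet, H.~Frankowska. Differential inclusions in Wasserstein spaces: the Cauchy--Lipschitz framework. \emph{J. Differential Equations}, 271:594--637, 2021.

\bibitem{CarliniSilva} E.~Carlini, F.~J.~Silva. On the discretization of some nonlinear Fokker--Planck--Kolmogorov equations and applications. \emph{SIAM J. Numer. Anal.}, 56(4):2148--2177, 2018.

\bibitem{CastaingValadier} C.~Castaing, M.~Valadier. \emph{Convex Analysis and Measurable Multifunctions}. Lecture Notes in Mathematics 580, Springer, Berlin, 1977.

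\bibitem{Cesari} L.~Cesari. \emph{Optimization---Theory and Applications}. Springer, New York, 1983.

\bibitem{Conway} E.~D.~Conway. Stochastic equations with discontinuous drift. \emph{Trans. Amer. Math. Soc.}, 157:235--245, 1971.

\bibitem{HaussmannLepeltier} U.~G.~Haussmann, J.-P.~Lepeltier. On the existence of optimal controls. \emph{SIAM J. Control Optim.}, 28(4):851--902, 1990.

\bibitem{Kisielewicz} M.~Kisielewicz. \emph{Stochastic Differential Inclusions and Applications}. Springer, New York, 2013.

\bibitem{Krylov} N.~V.~Krylov. On the selection of a Markov process from a system of processes and the construction of quasi-diffusion processes. \emph{Math. USSR-Izv.}, 7(3):691--709, 1973.

\bibitem{Kushner} H.~J.~Kushner. \emph{Probability Methods for Approximations in Stochastic Control and for Elliptic Equations}. Academic Press, New York, 1977.

\bibitem{Lacker} D.~Lacker. Limit theory for controlled McKean--Vlasov dynamics. \emph{SIAM J. Control Optim.}, 55(3):1641--1672, 2017.

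\bibitem{LiuNeufeld} C.~Liu, A.~Neufeld. Compactness criterion for semimartingale laws and semimartingale optimal transport. \emph{Trans. Amer. Math. Soc.}, 372(1):187--231, 2019.

\bibitem{Strassen} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36(2):423--439, 1965.

\bibitem{Trevisan} D.~Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. \emph{Electron. J. Probab.}, 21, paper no.~22, 2016.

\bibitem{Villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, Berlin, 2009.

\end{thebibliography}

\end{document}
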